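# Non-negative greedy algorithms achieve uniform $K$-step recovery with far fewer than $K^2$ measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-negative versions of Orthogonal Matching Pursuit (OMP) and Orthogonal Least Squares (OLS) are known to recover every non-negative $K$-sparse vector in $K$ steps when the mutual coherence is below $\frac1{2K-1}$. In that regime they produce the same iterates as OMP and OLS, and a redundant dictionary needs order $K^2$ rows. We ask whether the sign constraint can reduce this number, and show that it lowers the exponent. We construct dictionaries with $K^2$ atoms and $O(K^{7/4})$ rows on which NNOMP, SNNOLS and NNOLS recover every non-negative $K$-sparse vector in $K$ steps. For non-negative $\ell_1$ homotopy, $K^{3/2+o(1)}$ rows suffice. Conversely, among dictionaries with $K^2$ atoms and restricted isometry constant below one, homotopy needs order $K^{3/2}$ rows and NNOMP needs $K^{5/3-o(1)}$. OMP and OLS need order $K^2$, even on non-negative inputs. The analysis rests on a necessary and sufficient condition for uniform recovery by NNOMP.

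*Keywords:* Orthogonal Matching Pursuit; Orthogonal Least Squares; Non-Negativity; Exact Recovery; Spherical Codes.

## 1. Introduction

Orthogonal greedy algorithms build a sparse representation one atom at a time. Their strongest guarantee is uniform $K$-step recovery: no wrong atom is selected, whatever the $K$-sparse input. For OMP, this holds when the mutual coherence satisfies $\mu<\frac1{2K-1}$ [15], or when the restricted isometry constant satisfies $\delta_{K+1}<\frac1{\sqrt{K+1}}$ [18]. By Welch's inequality [17], either condition forces an $m\times n$ dictionary to have $m$ of order at least $\min(n,K^2)$. Far fewer rows suffice if one gives up uniformity [16] or allows extra iterations [20], but uniform $K$-step recovery can then fail [13].

When the coefficients are non-negative, one may use NNOMP [5] or the two non-negative versions of OLS, called SNNOLS and NNOLS [19]. Nguyen, Soussen, Idier and Djermoune [12] proved that all three succeed when $\mu<\frac1{2K-1}$, by showing that they then coincide with OMP or OLS. They also explained why the usual recursive analysis breaks down: the estimated coefficients may overshoot the true ones, which does not happen with $\ell_1$ homotopy. Shen and Mousavi [14] gave necessary and sufficient conditions for supports of size two and three, and sufficient conditions of restricted isometry type. We know of no earlier dictionaries with $m=o(\min(n,K^2))$ on which any of these algorithms achieves uniform $K$-step recovery.

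The observations in [12] lead to two questions. Can the sign constraint save measurements in the worst case? And is the overshoot only an obstacle to proofs, or does it have a cost?

Our first contribution answers the first question. With $n=K^2$ atoms, $O(K^{7/4})$ measurements suffice for all three algorithms, also under bounded noise. Welch's inequality constrains the squares of the correlations between atoms, whereas the non-negative selection rules discard negative correlations. We therefore design dictionaries whose large correlations are all negative.

Our second contribution is a set of lower bounds, which show that the overshoot costs a power of $K$. For dictionaries with $n=K^2$ and $\delta_K<1$, and for non-negative inputs, the required number of rows is as follows, up to logarithmic factors.

| Algorithm | Necessary | Sufficient |
|---|---|---|
| OMP, OLS | $K^2$ | $K^2$ |
| NNOMP | $K^{5/3}$ | $K^{7/4}$ |
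| Non-negative homotopy | $K^{3/2}$ | $K^{3/2}$ |

Both contributions use an exact characterization of uniform recovery by NNOMP, valid for every $K$.

Section 2 introduces the algorithms and the recovery conditions. Section 3 states the results and reduces them to lemmas, which are proved in the Appendix. Section 4 discusses their scope.

## 2. Notations and background

### 2.1. Notations

The dictionary $A\in\mathbb R^{m\times n}$ has unit-norm columns $a_i$ and Gram matrix $G=A^\top A$, and $K<n$. For an index set $S$, we write $A_S$ for the subdictionary, $A_S^\dagger$ for its pseudo-inverse, $G_S=A_S^\top A_S$, and $1_S$ for the indicator vector. The projector onto $\operatorname{span}(A_S)^\perp$ is $P_S^\perp$, and $\tilde a_i^S=P_S^\perp a_i$. The positive and negative parts of $x$ are $x_+,x_-\ge0$. Logarithms are natural.

The constant $\delta_K$ is the smallest $\delta$ such that $|\,\|Ax\|^2-\|x\|^2|\le\delta\|x\|^2$ whenever $\|x\|_0\le K$. We set
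$$\mu=\max_{i\ne j}|G_{ij}|,\qquad \mu_+=\max_{i\ne j}(G_{ij})_+ .$$
Finally, $\theta_K^+$ is the smallest $\theta\ge0$ such that $x^\top Gz\le\theta\|x\|\|z\|$ for all $x,z\ge0$ with disjoint supports of total size at most $K$.

### 2.2. Greedy algorithms

We follow [12, Algorithms 1 and 2]. Starting from $S=\emptyset$, each iteration adds one index to $S$ and refits the coefficients $\hat x_S$. Let $r=y-A\hat x$.

OMP and OLS maximize $|a_i^\top r|$ and $|a_i^\top r|/\|\tilde a_i^S\|$ over $i\notin S$, respectively, and refit by least squares. NNOMP and SNNOLS use the same scores without the modulus and refit by non-negative least squares (NNLS). NNOLS selects the atom giving the smallest NNLS error. The non-negative algorithms stop early if no atom is positively correlated with $r$. The NNLS solution satisfies
$$a_s^\top r\le0\quad\text{for } s\in S,\qquad\text{with equality if }\hat x_s>0. \tag{1}$$

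An algorithm achieves *uniform $K$-step recovery* if, for every $x^*\ge0$ with $\|x^*\|_0\le K$, input $y=Ax^*$ and every resolution of ties, its first $\|x^*\|_0$ iterations select the atoms of $S^*=\operatorname{supp}(x^*)$. Only non-negative inputs are considered, including for OMP and OLS.

Non-negative homotopy (NLARS) [7, 11] follows the path
$$\hat x(\lambda)\in\arg\min_{x\ge0}\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1$$
as $\lambda$ decreases to $0$. Here uniform $K$-step recovery means that, for the same inputs, the path is unique, activates only true atoms, never deactivates one, and ends at $x^*$.

### 2.3. Exact recovery conditions

Tropp's condition for OMP is $\|A_S^\dagger a_j\|_1<1$ [15]. For $\ell_1$ methods and positive coefficients, the relevant quantity is $1^\top A_S^\dagger a_j$ [9]. We will see that NNOMP lies between the two. Define
$$\eta_K=\max_{|S|\le K,\ j\notin S}\|(A_S^\dagger a_j)_+\|_1,\qquad \sigma_K=\max_{|S|\le K,\ j\notin S}1^\top A_S^\dagger a_j .$$

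## 3. Exact recovery and number of measurements

### 3.1. Main results

**Theorem 3.1** (recovery below $K^2$). *There is an absolute constant $C$ such that, for every large enough $K$, the following dictionaries exist, with $n=K^2$ and $\delta_K\le\frac12$.*

*(a) A dictionary with $m\le CK^{7/4}$ on which NNOMP, SNNOLS and NNOLS achieve uniform $K$-step recovery. Their first $\|x^*\|_0$ selections remain correct for $y=Ax^*+b$ when $\|b\|\le\frac18\min_{i\in S^*}x_i^*$.*

*(b) A dictionary with $m\le CK^{3/2}\log^5K$ on which NLARS achieves uniform $K$-step recovery.*

**Theorem 3.2** (lower bounds). *There is an absolute constant $c>0$ such that, if $K\ge2$ and $\delta_K<1$, uniform $K$-step recovery requires*

*(a) $m\ge c\min\{n,\ K^2\}$ for OMP and OLS;*

*(b) $m\ge c\min\{n/\log K,\ K^{3/2}\}$ for NLARS;*

*(c) $m\ge c\min\{n/\log K,\ (K/\log K)^{5/3}\}$ for NNOMP.*

*Proof.* See Appendix 5.5. □

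**Theorem 3.3** (exact condition). *Assume that any $K$ atoms are linearly independent. Then NNOMP achieves uniform $K$-step recovery if and only if $\eta_K<1$.*

### 3.2. Proof of Theorem 3.3

The error $h=x^*-\hat x$ may have negative entries, but (1) makes the corresponding correlations vanish. We therefore call $h$ *admissible* if $\|h\|_0\le K$, $h_+\ne0$, and $(Gh)_i=0$ whenever $h_i<0$. The next lemma is a discrete analogue of the maximum principle of potential theory.

**Lemma 3.1** (maximum principle). *Assume that any $K$ atoms are independent and $\eta_K<1$. If $h$ is admissible, then $M(h):=\max_{i:\,h_i>0}(Gh)_i$ is positive, and $(Gh)_j\le\eta_KM(h)$ for all $j\notin\operatorname{supp}(h)$.*

*Proof.* See Appendix 5.1. □

Suppose that $\eta_K<1$ and that the current support is $S\subsetneq S^*$. By (1), $h=x^*-\hat x$ is admissible and the positive value $M(h)$ is attained in $S^*\setminus S$. Every wrong atom has a strictly smaller correlation, so the next selection is correct. This proves sufficiency. Necessity is proved in Appendix 5.2.

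### 3.3. Proof of Theorem 3.1

We first treat noise and the other algorithms, then bound $\eta_K$ and $\sigma_K$, and finally construct the dictionaries.

**Lemma 3.2.** *(a) If $\delta_K\le\frac12$ and $\eta_K\le\frac14$, the recovery statements of Theorem 3.1(a) hold.*

*(b) If any $K$ atoms are independent and $\sigma_K<1$, NLARS achieves uniform $K$-step recovery.*

**Lemma 3.3** (one-sided conditions). *(a) If $\delta_K\le\frac12$, then $\eta_K\le2K\mu_++4K\mu\,\theta_K^+$.*

*(b) If $(K+1)\mu_+<1-\delta_{K+1}$, then $\sigma_K<1$.*

*Proofs.* See Appendix 5.3. □

In Lemma 3.3(a), the two-sided coherence appears only in a second-order term. This allows $\mu$ to be much larger than $1/K$.

**Lemma 3.4** (skewed dictionaries). *There is an absolute constant $C_0$ with the following property. For every large enough prime $q$ and every integer $L$ with $C_0\log^5q\le L\le q^{2/3}$, there is a dictionary with $m\le Lq^3$, $n\ge q^4$ and*
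$$\mu_+\le\frac1{q^2},\qquad \mu\le\frac{24}{Lq},\qquad \theta_{q^2}^+\le\frac{61}L,\qquad \delta_{q^2}\le\frac12 .$$

*Proof.* See Appendix 5.4. □

Choose a prime $q\in[160\sqrt K,320\sqrt K]$ and keep $K^2$ atoms of this dictionary.

For part (a), take $L=\lceil\sqrt q\,\rceil$. Then $m=O(K^{7/4})$, and Lemma 3.3(a) gives
$$\eta_K\le\frac{2K}{q^2}+\frac{5856K}{L^2q}\le\frac{5858}{160^2}<\frac14 .$$
For part (b), take $L=\lceil C_0\log^5q\rceil$. Then $m=O(K^{3/2}\log^5K)$, and Lemma 3.3(b) gives $\sigma_K<1$. In both cases Lemma 3.2 concludes the proof. □

## 4. Discussion and conclusion

### 4.1. Contributions and links with sign preservation

By Theorem 3.2(a), OMP and OLS fail on some non-negative inputs for the dictionaries of Theorem 3.1(a), once $K$ is large. The gain therefore comes from enforcing the constraint inside the algorithm. It cannot be obtained by identifying NNOMP with OMP, as is done in [12].

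On the dictionaries of Theorem 3.1(b), the first selection of NNOMP is correct for every non-negative $K$-sparse input (see Appendix 5.3). Yet Theorem 3.2(c) shows that NNOMP fails on an input of sparsity at most $K^{9/10+o(1)}$. So the difficulty raised in [12, §2.4.1] cannot be removed by a better proof: uniform success at the first iteration does not carry over to later ones.

### 4.2. Limitations and open questions

The results are asymptotic and the constants are large, so we make no claim about practical sizes. The dictionaries rely on negative correlations and are not entrywise non-negative.

The exponent is determined for OMP, OLS and NLARS. For NNOMP we only locate it in $[5/3,7/4]$. We also do not know whether the assumption $\delta_K<1$ can be dropped from Theorem 3.2(b) and (c).

## 5. Appendix

### 5.1. Useful identities and proof of Lemma 3.1

Let $A_U$ have full column rank and let $T\subset U$. Let $f=f^{U,T}$ be supported on $U$, with $f_U=G_U^{-1}1_T$. Then
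$$(Gf)_i=1\ \ (i\in T),\qquad (Gf)_i=0\ \ (i\in U\setminus T),\qquad (Gf)_j=\sum_{l\in T}(A_U^\dagger a_j)_l\ \ (j\notin U). \tag{2}$$
Block inversion of $G_U$ gives, for $i\in T$,
$$f_i=\frac{1-\sum_{l\in T\setminus\{i\}}(A_{U\setminus\{i\}}^\dagger a_i)_l}{\|\tilde a_i^{U\setminus\{i\}}\|^2}. \tag{3}$$

Now let $h$ be admissible, with $S=\{i:h_i<0\}$ and $T_1=\{i:h_i>0\}$. By (3) and $\eta_K<1$, the vector $f^{S\cup T,T}$ is positive on $T$ for every $T\subset T_1$.

Subtract from $h$ the largest multiple of $f^{S\cup T_1,T_1}$ that keeps the entries in $T_1$ non-negative. Let $T_2\subsetneq T_1$ index those that remain positive, and repeat until none is left. The remainder $g$ is supported on $S$ and satisfies $(Gg)_S=0$, so $g=0$. Hence
$$h=\sum_{l=1}^p\lambda_lf^{S\cup T_l,T_l},\qquad\lambda_l>0,\qquad T_1\supsetneq\dots\supsetneq T_p\ne\emptyset. \tag{4}$$
By (2), $(Gh)_i=\sum_l\lambda_l$ for $i\in T_p$, while $(Gh)_j\le\eta_K\sum_l\lambda_l$ for $j\notin\operatorname{supp}(h)$. □

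### 5.2. Necessity in Theorem 3.3

Assume uniform $K$-step recovery. We first show that every partial support can be reached.

*Claim.* For all $|S|\le K$, $u\in\mathbb R^m$ and $R>0$, there is $z\ge R\,1$ such that NNOMP with input $u+A_Sz$ selects $S$ in its first $|S|$ iterations and then has residual $P_S^\perp u$.

The case $S=\emptyset$ is trivial. Let $S=S'\cup\{s\}$ with $s\notin S'$, and assume the claim for $S'$. Applying it to $u=a_s$, uniform recovery gives
$$a_j^\top\tilde a_s^{S'}<\|\tilde a_s^{S'}\|^2\qquad(j\notin S). \tag{5}$$
For general $u$, we may assume $R\ge\|A_S^\dagger u\|_\infty$. Apply the claim for $S'$ to $u+\tau a_s$, with $\tau\ge R$. The residual after $|S'|$ iterations is $P_{S'}^\perp u+\tau\tilde a_s^{S'}$. By (5), $s$ is selected next if $\tau$ is large enough. The least squares coefficients on $S$ are non-negative by the choice of $R$, so the new residual is $P_S^\perp u$. This proves the claim.

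We now prove $\eta_k<1$ by induction on $k\le K$, starting from $\eta_0=0$. Let $|U|=k$, $j\notin U$ and $w=A_U^\dagger a_j$. We may assume that $T=\{i:w_i>0\}$ is nonempty. Put $S=U\setminus T$ and $f=f^{U,T}$.

By (3) and $\eta_{k-1}<1$, we have $f_T>0$. By (2), $Af=P_S^\perp A_Tf_T$. The claim with $u=A_Tf_T$ thus provides a non-negative input with support $U$ for which NNOMP reaches the residual $Af$. Each remaining true atom has correlation $1$ with this residual, and $a_j$ has correlation $\|w_+\|_1$. Hence $\|w_+\|_1<1$. □

### 5.3. Proofs of Lemmas 3.2 and 3.3

*Lemma 3.2(a).* Let $S\subsetneq S^*$ and $T=S^*\setminus S$. Let $Ah$ be the residual of the NNLS fit of the noiseless input on $S$. As in Section 3.2, $h$ is admissible and $M=M(h)$ is attained at some $i\in T$. By (1), $h_s(Gh)_s\le0$ on $S$. Therefore
$$\tfrac12\|x_T^*\|^2\le h^\top Gh\le M\|x_T^*\|_1 ,$$
which gives $M\ge\frac12\min_{l\in S^*}x_l^*\ge4\|b\|$.

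The residual of a projection onto a closed convex cone is a $1$-Lipschitz function of the input. The actual residual $r$ thus satisfies $\|r-Ah\|\le M/4$. By Lemma 3.1,
$$a_i^\top r\ge\tfrac34M,\qquad a_j^\top r\le\tfrac12M\quad(j\notin S^*).$$
This settles NNOMP. It also settles SNNOLS, since $\frac12\le\|\tilde a_l^S\|^2\le1$ for $l\notin S$ and $\frac1{\sqrt2}<\frac34$.

For NNOLS, adding $a_i$ decreases the squared error by at least $\frac9{16}M^2$. Suppose instead that a wrong atom $a_j$ is added with weight $\tau\ge0$, while $\hat x_S$ changes by a feasible increment $d$. Then $r^\top A_Sd\le0$ by (1), so
$$\|r-A_Sd-\tau a_j\|^2\ge\|r\|^2-\tau M+\tfrac12\tau^2\ge\|r\|^2-\tfrac12M^2 .$$
A true atom is therefore selected. □

*Lemma 3.2(b).* By (3), $f^{T,T}$ is positive on $T$ for $|T|\le K$. This is the positive cone condition of [8], restricted to positive signs. By (2), $Gf^{T,T}\le1$, with equality exactly on $T$.

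The procedure leading to (4), with $S=\emptyset$, gives $x^*=\sum_l\lambda_lf^{T_l,T_l}$. In particular, $Gx^*$ is maximal exactly on $T_p\subset S^*$. For $\lambda>0$, put
$$h(\lambda)=\sum_l\min\{\lambda_l,\ (\lambda-\lambda_1-\dots-\lambda_{l-1})_+\}\,f^{T_l,T_l}.$$
Then $x^*-h(\lambda)\ge0$ and $Gh(\lambda)\le\lambda$. Equality holds on the support of $x^*-h(\lambda)$, and the inequality is strict outside $S^*$. These are the optimality conditions for $\hat x(\lambda)=x^*-h(\lambda)$.

All solutions share the same residual, so they are supported on $S^*$ and coincide. The entries of $\hat x(\lambda)$ increase to those of $x^*$ as $\lambda\downarrow0$. □

*Lemma 3.3(a).* Let $|S|\le K$, $j\notin S$, $g=A_S^\top a_j$ and $w=G_S^{-1}g$. Then $\|w_-\|\le\|w\|\le2\sqrt K\mu$. Multiplying $G_Sw=g$ by $w_+^\top$ gives
$$\tfrac12\|w_+\|^2\le w_+^\top G_Sw_+=w_+^\top g+w_+^\top G_Sw_-\le\sqrt K\,(\mu_++2\mu\theta_K^+)\,\|w_+\| .$$
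Conclude with $\|w_+\|_1\le\sqrt K\|w_+\|$. □

*Lemma 3.3(b).* Let $|U|\le K+1$. The matrix $D=G_U-\mu_+11^\top$ is positive definite with non-positive off-diagonal entries. Such a matrix has an entrywise non-negative inverse with positive diagonal. Hence
$$G_U^{-1}1=\frac{D^{-1}1}{1+\mu_+1^\top D^{-1}1}>0 .$$
Identity (3) with $T=U$ gives $\sigma_K<1$. □

### 5.4. Proof of Lemma 3.4

We stack randomly permuted copies of a spherical code due to Cameron, Goethals and Seidel [6]. Superposing random copies of an algebraic graph is an idea used in Ramsey theory by Alon and Rödl [1]. The passage from indicator vectors to general vectors is in the spirit of [3].

#### 5.4.1. Construction

The collinearity graph of the elliptic quadric $Q^-(5,q)$, a generalized quadrangle of order $(q,q^2)$, is connected and strongly regular [4]. It has $n=(q+1)(q^3+1)\le2q^4$ vertices, degree $q(q^2+1)$, and other eigenvalues $q-1$ and $-(q^2+1)$. Let $W$ be its adjacency matrix and
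$$\Gamma=I-q^{-1}W+q^{-2}(11^\top-I-W).$$
On the three eigenspaces of $W$, the eigenvalues of $\Gamma$ are $0$, $0$ and $(q+1)^2/q$. Taking the trace, its rank is $d=q(q^2-q+1)\in[q^3/2,q^3]$.

Thus $\Gamma$ is the Gram matrix of unit vectors $v_1,\dots,v_n\in\mathbb R^d$ such that
$$\sum_pv_p=0,\qquad\frac1n\sum_pv_pv_p^\top=\frac Id,\qquad\Big\|\sum_{p\in Q}v_p\Big\|^2\le2|Q|\quad\text{if }|Q|\le q^2. \tag{6}$$
The last bound holds because distinct vectors have inner product at most $q^{-2}$.

Take independent uniform permutations $\pi_1,\dots,\pi_L$ of $\{1,\dots,n\}$ and set
$$a_i=L^{-1/2}\big(v_{\pi_1(i)},\dots,v_{\pi_L(i)}\big)\in\mathbb R^m,\qquad m=Ld .$$
Clearly $\mu_+\le q^{-2}$. We show that each of the other three bounds holds with probability $1-o(1)$ as $q\to\infty$.

Two given atoms are assigned adjacent vertices in a given block with probability at most $1/q$. This happens in $25$ or more blocks with probability at most $(L/q)^{25}\le q^{-25/3}$. A union bound over the at most $4q^8$ pairs gives $\mu\le24/(Lq)$.

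#### 5.4.2. Two reductions

Fix disjoint sets $S,T$ of sizes $1\le s\le t$ with $s+t\le q^2$. There are at most $(4q^8)^t$ such pairs for each $t$. Failure probabilities of at most $q^{-9t}$ therefore sum to $o(1)$.

Condition on $\pi_\ell(i)$ for all $i\in S$ and all $\ell$. Put $u_\ell=\sum_{i\in S}v_{\pi_\ell(i)}$, so that $\|u_\ell\|^2\le2s$. Consider the array $\omega=(\pi_\ell(i))_{i\in T,\,\ell\le L}$, and let $\mathbb P_0$ be the law under which its entries are independent and uniform. The actual conditional law $\mathbb P$ is uniform on at least $(n-q^2)^{tL}$ arrays, so
$$\mathbb P(\cdot)\le(1-q^{-2})^{-tL}\,\mathbb P_0(\cdot)\le e^t\,\mathbb P_0(\cdot). \tag{7}$$

Next, let $x\ge0$ with $\|x\|_0\le q^2$, and sort its nonzero entries as $x_{(1)}\ge x_{(2)}\ge\cdots$. Then $x=\sum_l\alpha_l1_{S_l}$, where $S_l$ indexes the $l$ largest entries and $\alpha_l=x_{(l)}-x_{(l+1)}\ge0$. With $H=1+2\log q$, the Cauchy–Schwarz inequality gives
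$$\sum_l\alpha_l\,l=\|x\|_1\le q\|x\|,\qquad\sum_l\alpha_l\sqrt l\le\sum_l\frac{x_{(l)}}{\sqrt l}\le\sqrt H\,\|x\|. \tag{8}$$

#### 5.4.3. Bound on $\theta^+$

Let $g_\ell(p)=\min\{u_\ell^\top v_p,\ s/q^2\}$. The truncation has no effect outside $\pi_\ell(S)$, so
$$Z:=L\,1_S^\top G1_T=\sum_{\ell\le L}\sum_{i\in T}g_\ell(\omega_{i\ell}).$$
For uniform $p$, (6) gives $\mathbb Eg_\ell(p)\le0$ and $\mathbb Eg_\ell(p)^2\le4s/q^3$. Choose
$$\lambda=\min\Big\{\frac{q^2\log q}{6s},\ \frac{q^{13/12}}{\sqrt s}\Big\}.$$
Using $e^x\le1+x+\frac12x^2e^{x_+}$ and $L\le q^{2/3}$, we get
$$\mathbb Ee^{\lambda g_\ell(p)}\le\exp\big(2\lambda^2s\,q^{-17/6}\big)\le e^{2/L}.$$
By (7) and Markov's inequality, $\mathbb P(\lambda Z>10t\log q)\le e^{3t}q^{-10t}\le q^{-9t}$. Since $t\le q^2$, it follows that with probability $1-o(1)$ all pairs satisfy
$$L\,1_S^\top G1_T\le\frac{60\,st}{q^2}+10\sqrt{st}\;q^{-1/12}\log q .$$
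This bound is symmetric in $S$ and $T$. By (8), $L\theta_{q^2}^+\le60+10Hq^{-1/12}\log q\le61$ for large $q$.

#### 5.4.4. Bound on $\delta$

Let $\varepsilon=1/(8H)$ and
$$F(\omega)=\frac1{L\sqrt{st}}\sum_{\ell\le L}\sum_{i\in T}u_\ell^\top v_{\omega_{i\ell}} .$$
On the actual array, $F=1_S^\top G1_T/\sqrt{st}$. Let $\mathcal I$ be the set of arrays whose entries are distinct within each block. Define
$$\mathcal A=\{\omega\in\mathcal I:|F|\le\varepsilon/2\},\qquad\mathcal B=\{\omega\in\mathcal I:|F|>\varepsilon\}.$$

Under the uniform law on $\mathcal I$, the block sums are independent and centered. Sampling without replacement does not increase the variance, so (6) gives $\mathbb EF^2\le2/m$. Also $\mathbb P_0(\mathcal I)\ge e^{-t}$ by (7). Chebyshev's inequality then gives $\mathbb P_0(\mathcal A)\ge e^{-t}/2$ for large $q$.

Suppose that $\omega,\omega'\in\mathcal I$ differ in $\Delta_\ell$ entries of block $\ell$, and let $\Delta=\sum_\ell\Delta_\ell$. By (6), their sums of vectors in that block differ in norm by at most $2\sqrt{2\Delta_\ell}$. Hence
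$$|F(\omega)-F(\omega')|^2\le\frac{16\Delta}{Lt}.$$
So $\mathcal A$ and $\mathcal B$ are at Hamming distance at least $\varepsilon^2Lt/64$.

In a product of $N$ probability spaces, two sets at Hamming distance $\Delta$ have probabilities whose product is at most $e^{-\Delta^2/N}$. This follows by applying the bounded differences inequality [10] to both tails of the distance to one of the sets. With $N=Lt$ and (7), we obtain
$$\mathbb P(|F|>\varepsilon)\le2e^{2t}\exp(-\varepsilon^4Lt/4096)\le q^{-9t},$$
provided that $C_0$ is large enough.

With probability $1-o(1)$, all pairs thus satisfy $|1_S^\top G1_T|\le\varepsilon\sqrt{st}$. Applying (8) to positive and negative parts, we get $|x^\top Gz|\le2\varepsilon H\|x\|\|z\|$ for all $x,z$ with disjoint supports of total size at most $q^2$.

Finally, split a $q^2$-sparse vector as $x=x'+x''$, assigning each coordinate by a fair coin. Then
$$|x^\top(G-I)x|=4\,|\mathbb E\,x'^\top Gx''|\le4\varepsilon H\|x\|^2=\tfrac12\|x\|^2 .\qquad\square$$

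### 5.5. Proof of Theorem 3.2

Since $\delta_K<1$, any $K$ atoms are independent, $m\ge K$, and $\|A_S\|^2\le2$ for $|S|\le K$. By adjusting $c$, we may assume that $K$ is large. Put
$$k=\lfloor K/2\rfloor,\qquad\beta=2/k,\qquad B=1+2\sum_{l\le k}1/l .$$
Call a sequence $(Y_i)$ *light* if its $l$-th largest entry is at most $2/l$ for every $l\le k$. Subsequences of a light sequence are light. The positive parts of any $k$ or fewer of its entries sum to at most $B-1$. If its length is at most $u$, then
$$\sum_i(Y_i)_+\le B-1+\beta u,\qquad\sum_i(Y_i)_+^2\le7+\beta^2u. \tag{9}$$
We also use Welch's inequality [17]: $\sum_{i,s\in U}G_{is}^2\ge|U|^2/m$ for every set $U$.

#### 5.5.1. Recovery forces light correlations

Let $|T|=l\le k$ and $j\notin T$. Let $h$ minimize $\|Ah\|$ over the probability vectors on $T$. On the support of $h$,
$$(Gh)_i=\|Ah\|^2\le\|A1_T\|^2/l^2\le2/l .$$
For the input $Ah$, both NNOMP and NLARS start with an atom of maximal correlation. Uniform recovery by either one therefore gives $\min_{i\in T}G_{ji}\le(Gh)_j\le2/l$. So every row $(G_{ji})_{i\ne j}$ is light.

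For OMP and OLS we get $|(Gh)_j|\le2/l$, so the negated rows are light as well. Then $n^2/m\le n(15+2\beta^2n)$ by (9), which proves **part (a)**.

For NNOMP we need a stronger statement, which accounts for later iterations.

**Lemma 5.1.** *Assume $\eta_K<1$. Let $|S|\le k$, $j\notin S$ and $r=a_j+A_Sz$, where $z\ge0$ and $A_S^\top r\le0$. Then $(a_i^\top r)_{i\ne j}$ is light.*

*Proof.* The entries indexed by $S$ are non-positive, so it suffices to consider sets $T$ of size $l\le k$ that are disjoint from $S\cup\{j\}$. Minimize $\|Ah\|$ over the vectors supported on $S\cup T$ such that $h_S\le0$ and $h_T$ is a probability vector.

At the minimum, $(Gh)_s\le0$ on $S$, with equality where $h_s<0$. Moreover, $(Gh)_i=\|Ah\|^2\le2/l$ where $h_i>0$. Thus $h$ is admissible, and Lemma 3.1 gives $(Gh)_j\le2/l$. Hence
$$\min_{i\in T}a_i^\top r\le r^\top Ah=(Gh)_j+z^\top(Gh)_S\le2/l .\qquad\square$$

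#### 5.5.2. Negative stars

The argument for part (b) is related to Balla's bound for spherical codes with inner products $o(m^{-2/3})$ [2]. Assume that the rows are light. We may also assume
$$m\le k^2/16,\qquad n\ge320\,mB,$$
since otherwise (b) and (c) hold.

Let $N_{is}=(G_{is})_-$. A *star* is a pair $(j,S)$ with $|S|=k$ and $j\notin S$. Its *leaves* are the elements of $S$, and its *level* is $\min_{s\in S}N_{js}$.

Suppose that a set $U$ of $u\ge40m$ atoms contains no star of level greater than $\nu$. In each row of $G_U$, fewer than $k$ entries are below $-\nu$, and their squares sum to at most $2$. Welch's inequality and (9) give
$$\sum_{i,s\in U}\min(N_{is},\nu)^2\ge\frac{u^2}m-10u-\beta^2u^2\ge\frac{u^2}{2m}. \tag{10}$$
For any set $U$ of $u\ge40mB$ atoms, the inequality $1_U^\top G1_U\ge0$ gives
$$\sum_{i,s\in U}N_{is}\le u(B+\beta u)\le2\beta u^2. \tag{11}$$
Taking for $\nu$ the highest level in $U$, (10) and (11) yield $u^2/(2m)\le2\nu\beta u^2$. So every set of at least $40mB$ atoms contains a star of level at least
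$$\nu_0=\frac k{8m}\ge\frac2k .$$
For such a star, $k\nu_0^2\le\|A_S^\top a_j\|^2\le2$. Thus $k^3\le128m^2$, which proves **part (b)**.

#### 5.5.3. The bound for NNOMP

Here $\eta_K<1$ by Theorem 3.3.

*Choice of stars.* By (11), at least $n/2$ atoms $j$ satisfy
$$\sum_{i=1}^nN_{ji}\le4\beta n. \tag{12}$$
Among these atoms, repeatedly remove a star of highest level, as long as at least $n/4$ atoms remain. The removed stars are disjoint, have at least $n/8$ leaves in total, and have levels in $[\nu_0,1]$.

These levels fall into at most $\log_2k\le B$ dyadic intervals. Hence there are $\nu\ge\nu_0/2$ and a family $\mathcal F$ of removed stars, with levels in $(\nu,2\nu]$, whose leaves form a set $U$ of size
$$u=k|\mathcal F|\ge\frac n{8B}\ge40m .$$
All of $U$ was present when the first star of $\mathcal F$ was removed, so $U$ contains no star of level greater than $2\nu$.

Below, $\sum$ without indices runs over $(j,S)\in\mathcal F$ and $i\in U$. Put $X_{S,i}=\sum_{s\in S}\min(N_{si},2\nu)^2$. By (10), $\sum X_{S,i}\ge u^2/(2m)$.

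*The terms $X_{S,i}$ are spread out.* For each star, fewer than $k$ indices $i\notin S$ satisfy $\sum_{s\in S}N_{si}>B+1$. Indeed, each such index has $\sum_{s\in S}G_{si}<-2$. A set $T$ of $k$ of them would contradict $|1_S^\top G1_T|\le\|A1_S\|\|A1_T\|\le2k$.

Since $X_{S,i}\le\|A_S^\top a_i\|^2\le2$, these indices and those in $S$ contribute at most $4k|\mathcal F|=4u\le u^2/(4m)$ in total. All other terms satisfy $X_{S,i}\le2\nu(B+1)\le4\nu B$. Therefore
$$\sum\sqrt{X_{S,i}}\ge\frac{u^2}{8m\sqrt{\nu B}}. \tag{13}$$

*Random test vectors.* For each star, draw independent uniform $\xi_s\in\{0,1\}$ and set
$$r=a_j+\frac\nu B\sum_{s\in S}\xi_sa_s,\qquad Y_{S,i}=a_i^\top r .$$
For $s\in S$, lightness of the rows gives $a_s^\top r\le-\nu+\frac\nu B\cdot B=0$. So Lemma 5.1 applies. Since $j\notin U$, (9) gives $\sum_{i\in U}(Y_{S,i})_+\le2\beta n$ for every outcome.

The leaf sets partition $U$, so (12) gives
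$$\sum\mathbb EY_{S,i}\ge-4\beta n|\mathcal F|+\frac\nu{2B}\|A1_U\|^2\ge-4\beta n|\mathcal F| .$$
Using $|Y|=2Y_+-Y$, we obtain
$$\sum\mathbb E|Y_{S,i}|\le8\beta n|\mathcal F|=\frac{16nu}{k^2}. \tag{14}$$

On the other hand, $Y_{S,i}-\mathbb EY_{S,i}$ is a sum of independent random signs with weights $\frac\nu{2B}G_{si}$. By Khintchine's inequality, the expected modulus of such a sum is at least half the Euclidean norm of its weights. Since the sum is symmetric,
$$\mathbb E|Y_{S,i}|\ge\mathbb E|Y_{S,i}-\mathbb EY_{S,i}|\ge\frac\nu{4B}\sqrt{X_{S,i}} .$$
Combining this with (13), (14) and $u\ge n/(8B)$ gives
$$m\ge\frac{k^2\sqrt\nu}{2^{12}B^{5/2}} .$$
Since $\nu\ge k/(16m)$, we conclude that $m^{3/2}\ge2^{-14}(k/B)^{5/2}$. As $B=O(\log K)$, this proves **part (c)**. □
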